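# Optimal Compression of Complex Treatments: A Sharp $\sqrt{\log K}$ Law for Wasserstein Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning with $K$ treatments faces $K^2$ comparisons between outcome distributions. A proposed remedy is to encode each treatment as a Euclidean vector and to generate counterfactual distributions from these codes. We determine the worst-case price of this compression. For any $K$ arms, in any outcome dimension, we construct codes in dimension $O(\log K)$ and a generator that reproduces every arm exactly. The generator is 1-Lipschitz for the 2-Wasserstein distance on the whole latent space, and code distances exceed Wasserstein distances by a factor $O(\sqrt{\log K})$. This matches a lower bound of Andoni, Naor and Neiman. Even without a generator, the best earlier upper bound known to us is Bourgain's $O(\log K)$. The encoder uses only a diffusion inequality. It therefore shows that every $K$-point subset of a metric space of Markov type 2 has Euclidean distortion $O(\sqrt{\log K})$, and gives the bound $O(\sqrt{p\log K})$ for subsets of $L_p$, $p\ge2$.

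## 1. Introduction

Representation learning estimates individualized causal effects by compressing the data while retaining what matters for comparing treatments. For two treatments, its theory involves a single discrepancy between two distributions (Shalit et al., 2017). With many doses or regimens, the discrepancies form a metric space, and that space must itself be compressed.

Liang and Zhang (2026) put this problem in a concrete form. They measure the effect of one treatment against another by the 2-Wasserstein distance between conditional outcome laws. To avoid quadratically many comparisons, they assign each treatment a vector $e_t$. They train distances between these vectors to match the geometry of the treatments, and they train a generator that should turn straight latent paths into Wasserstein geodesics. Their geometric evidence consists of experiments on a seven-node tree and an eight-node cycle.

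Whether such a representation exists in general is not obvious. Wasserstein space is curved, and some sets of $K$ distributions require distortion of order $\sqrt{\log K}$ in every Euclidean space (Andoni et al., 2018). The general upper bound is $O(\log K)$, which holds for all metrics and uses nothing about transport (Bourgain, 1985). An embedding also does not provide a generator. Mixing the arms is not Lipschitz, and driving all arms with shared noise can stretch distances by a factor of order $\sqrt K$. The basic question is therefore:

*How faithfully can $K$ arbitrary treatments be compressed into a Euclidean latent space from which their outcome distributions are stably generated?*

We answer it up to a universal constant (Appendix A discusses related work). The contributions are:

1. We prove that the optimal worst-case distortion is $\Theta(\sqrt{\log K})$ and is attained in latent dimension $O(\log K)$. The embedding bound holds in every space of Markov type 2.
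2. We deduce that any weighted sum of pairwise squared Wasserstein imbalances can be replaced by $O(K)$ comparisons, chosen before training, within a factor $O(\log K)$ in each direction.
3. We construct the generator at no further loss in the order of distortion. This also gives a Lipschitz extension theorem for Wasserstein-valued dose–response maps. For treatment features of fixed dimension, its constant does not depend on $K$.

## 2. Framework

Let $X\sim P_X$ be covariates, let $\mathcal T$ be a set of $K\ge2$ treatments, and let $Y(t)\in\mathbb R^q$ be the potential outcomes. The *arm* $P_t$ is the kernel $x\mapsto P_{Y(t)\mid X=x}$. Throughout, $C$ denotes a universal constant whose value may change, and $|\cdot|$ is the Euclidean norm.

**Assumption 2.1.** $\mathbb E|Y(t)|^2<\infty$ for every $t$.

Consistency, unconfoundedness and overlap identify the arms from observational data. The results below use only Assumption 2.1.

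**The Geometry of Treatment Effects.** Let $\mathcal P$ be the set of probability kernels from the covariate space to $\mathbb R^q$ with finite integrated second moment. Kernels that agree $P_X$-almost everywhere are identified. Put
$$
\mathcal W(P,Q)^2=\mathbb E\,W_2^2\big(P(\cdot\mid X),Q(\cdot\mid X)\big).
$$
This is a metric by Minkowski's inequality. The individualized effect of Liang and Zhang is $\tau_{jk}(x)=W_2(P_j(\cdot\mid x),P_k(\cdot\mid x))$. We measure the distance between treatments by
$$
d(j,k)=\mathcal W(P_j,P_k)=\big(\mathbb E\,\tau_{jk}(X)^2\big)^{1/2}.
$$
When $P_X$ is a point mass, $\mathcal P$ is the ordinary Wasserstein space and $d$ records the effects at one covariate value. We write $B(u,r)=\{v\in\mathcal T:d(u,v)\le r\}$.

**Compression and Generation.** A *representation of dimension $m$ and distortion $D$* consists of codes $e_t\in\mathbb R^m$ and a generator $G:\mathbb R^m\to\mathcal P$ such that, for all treatments and all $z,z'\in\mathbb R^m$,
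$$
G(e_t)=P_t,\qquad \mathcal W(G(z),G(z'))\le|z-z'|,\qquad |e_j-e_k|\le D\,d(j,k). \tag{1}
$$
These conditions imply
$$
d(j,k)\le|e_j-e_k|\le D\,d(j,k). \tag{2}
$$
They also imply that the segment from $e_j$ to $e_k$ is decoded into a path from $P_j$ to $P_k$ of length at most $D\,d(j,k)$. Thus $D=1$ gives exact geodesic consistency.

**Remark 2.2.** Fitted arms $\widehat P_t\in\mathcal P$ are covered by the same results. Their pairwise distances differ from $d(j,k)$ by at most $\mathcal W(\widehat P_j,P_j)+\mathcal W(\widehat P_k,P_k)$.

**Diffusion on the Treatment Set.** Let $\pi$ be a strictly positive probability vector on $\mathcal T$, and let $c(u,v)=c(v,u)\ge0$. Let $(Z_s)_{s\ge0}$ be the stationary reversible Markov chain that jumps from $u$ to $v$ at rate $c(u,v)/\pi(u)$. For $M\ge1$, call a finite metric space $(\mathcal T,d)$ *$M$-diffusive* if every such chain satisfies
$$
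\mathbb E\,d(Z_0,Z_s)^2\le M^2s\sum_{u,v}c(u,v)\,d(u,v)^2\qquad(s\ge0). \tag{3}
$$
The sum is over ordered pairs. This is a continuous-time form of Markov type 2 (Ball, 1992; see Appendix B).

## 3. Theoretical Analysis

We first state the main theorem. We then build the codes, first at one scale and then at all scales. The generator is built in Section 5. Proofs are given in Appendix C.

### 3.1 The Optimal Distortion

**Theorem 3.1 (Optimal compression of treatments).**

(i) For every $K\ge2$, every $q$, every covariate law and all arms satisfying Assumption 2.1, there is a representation (1) with
$$
m\le C\log K,\qquad D\le C\sqrt{\log K}.
$$

(ii) For every $K\ge2$ and $q\ge3$, there are arms for which (2) forces $D\ge C^{-1}\sqrt{\log K}$, whatever $m$ is.

(iii) For every $K\ge2$ and $q\ge1$, there are arms for which (2) forces $m\ge\log K/\log(2D+1)$.

Part (i) is the new result. Part (ii) is due to Andoni et al. (2018), and part (iii) is the usual volume bound. Together they show that the distortion in (i) is optimal, and that its dimension is optimal up to a factor of order $\log\log K$. No density, smoothness or manifold assumption is needed.

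### 3.2 Soft Aggregation at One Scale

The encoder uses one property of Wasserstein space. It is known (Ohta, 2009; Andoni et al., 2018), and we include the short proof.

**Lemma 3.2 (Diffusion inequality).** Every finite subset of $(\mathcal P,\mathcal W)$, or of a Euclidean space, is 1-diffusive. Every finite subset of a space with Markov type 2 constant $M$ is $M$-diffusive.

The next lemma is the central step. It replaces any labelling of the treatments by a randomized labelling that is Lipschitz in Hellinger distance.

**Lemma 3.3 (Smoothing a labelling).** Let $(\mathcal T,d)$ be $M$-diffusive, let $r>0$, and let $\chi:\mathcal T\to\{1,\dots,N\}$ be arbitrary. There are probability vectors $p_u$ on $\{1,\dots,N\}$ such that, for all $u,v\in\mathcal T$,
$$
p_u\big(\chi(B(u,r))\big)\ge\tfrac12,\qquad 
|\sqrt{p_u}-\sqrt{p_v}|\le M\sqrt{\log N}\;\frac{d(u,v)}r. \tag{4}
$$

The conditions (4) form a convex feasibility problem. Any proposed dual certificate of infeasibility defines a reversible chain. By (3), this chain stays near its starting point for a long time. During that time its label gains at most $\log N$ units of entropy. At some moment the entropy must therefore grow slowly, and the law of the label at that moment refutes the certificate.

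Distant treatments can reuse labels. This turns $N$ into a local count.

**Lemma 3.4 (Local aggregation).** Let $(\mathcal T,d)$ be $M$-diffusive, $\emptyset\ne S\subset\mathcal T$ and $r>0$. Let $\mathcal N$ be a maximal subset of $S$ with pairwise distances greater than $2r$. Suppose that $\#(\mathcal N\cap B(y,10r))\le N$ for all $y\in\mathcal N$, where $N$ is an integer. Then there are vectors $b_u\in\mathbb R^{\mathcal T}$, $u\in\mathcal T$, such that:

(a) $b_u$ is supported on $\{y\in\mathcal N:d(u,y)<5r\}$, and $b_u=0$ if $d(u,S)\ge r/2$;

(b) $|b_u|^2\ge1/2$ for $u\in S$;

(c) $r|b_u-b_v|\le(M\sqrt{\log N}+5)\,d(u,v)$ for all $u,v$.

### 3.3 Combining All Scales

The generator will need slightly more than (2). Call codes $(e_u)$ *admissible* if, for every $i\in\mathbb Z$, there are unit vectors $a_u^i\in\mathbb R^{\mathcal T}$ supported on $B(u,5\cdot2^i)$ such that
$$
\max\Big\{d(u,v),\ \sup_{i\in\mathbb Z}2^i|a^i_u-a^i_v|\Big\}\le|e_u-e_v|\qquad\text{for all }u,v. \tag{5}
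$$
The squared coordinates of $a_u^i$ form a probability distribution on treatments near $u$. Admissibility says that these distributions can be read stably from the code at every resolution.

**Theorem 3.5 (Encoder).** Every $M$-diffusive metric space with $K\ge2$ points has admissible codes in dimension $m\le C\log K$ satisfying
$$
|e_u-e_v|\le CM\sqrt{\log K}\;d(u,v).
$$

At each scale, a treatment pays only for the logarithmic growth of the number of treatments around it. These payments sum to $O(\log K)$.

**Corollary 3.6 (Spaces of Markov type 2).** Every $K$-point subset of a metric space with Markov type 2 constant $M$ embeds in Euclidean space with distortion at most $CM\sqrt{\log K}$. In particular, the distortion is at most $C\sqrt{\log K}$ in Alexandrov spaces of nonnegative curvature, and at most $C\sqrt{p\log K}$ in $L_p$ for $2\le p<\infty$.

For $L_p$, this improves the bound $p^3(\log K)^{1/2+o(1)}$ of Naor and Ren (2025) in both parameters.

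## 4. Scalability of Balancing and Aggregation

### 4.1 Pairwise Balancing with Linearly Many Pairs

Let $\Phi$ be a Euclidean representation of the covariates. Let $P_\Phi^{(t)}$ be the law of $\Phi(X)$ among units receiving $t$, assumed to have a finite second moment. For weights $w_{jk}\ge0$ and $f\in\mathbb R^{\mathcal T}$, define
$$
\mathcal R_w(\Phi)=\sum_{j<k}w_{jk}W_2^2\big(P_\Phi^{(j)},P_\Phi^{(k)}\big),\qquad 
Q_w(f)=\sum_{j<k}w_{jk}(f_j-f_k)^2.
$$

**Corollary 4.1 (Comparison of balancing penalties).** If $Q_w\le Q_{w'}$, then
$$
\mathcal R_w(\Phi)\le C\log K\cdot\mathcal R_{w'}(\Phi)\qquad\text{for every }\Phi,
$$
and the order $\log K$ in this implication cannot be improved. Moreover, for every $w$ there is a $w'$ with at most $CK$ nonzero entries such that
$$
(C\log K)^{-1}\mathcal R_w(\Phi)\le\mathcal R_{w'}(\Phi)\le C\log K\cdot\mathcal R_w(\Phi)\qquad\text{for every }\Phi.
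$$

The retained pairs depend only on $w$. They remain valid as $\Phi$ changes during training, for both population and empirical laws.

### 4.2 Grouping Similar Treatments

**Corollary 4.2 (Random grouping).** Let $(\mathcal T,d)$ be $M$-diffusive and $\Delta>0$. There is a random partition of $\mathcal T$ into groups of diameter at most $\Delta$ that separates any $u,v$ with probability at most $CM\sqrt{\log K}\,d(u,v)/\Delta$.

For treatment arms, $M=1$. For subsets of $L_p$ with $p>2$, the factor is $O(\sqrt{p\log K})$, compared with $O(p^2\sqrt{\log K})$ in Naor and Ren (2025).

## 5. Generative Extension and Geometry

### 5.1 Mixtures of Geodesics

Ordinary mixtures cannot serve as a Lipschitz generator. Changing the weight in a mixture of $\delta_0$ and $\delta_1$ by $\varepsilon$ moves it by $\sqrt\varepsilon$ in $W_2$. The remedy is to spread mass along the geodesics between arms, so that a small change of weights needs only small displacements.

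For each pair $j,k$ and each $x$, choose an optimal coupling of $P_j(\cdot\mid x)$ and $P_k(\cdot\mid x)$, measurably in $x$. Use the transposed coupling for $k,j$. Let $\beta_{jk}(\cdot\mid x)$ be the law of $(1-U)Y+UY'$, where $(Y,Y')$ has this coupling and $U$ is an independent uniform variable on $[0,1]$. Then $\beta_{jk}=\beta_{kj}$ and $\beta_{jj}=P_j$. For a nonnegative unit vector $a\in\mathbb R^{\mathcal T}$, define
$$
\mu(a)=\sum_{j,k}a_j^2a_k^2\,\beta_{jk}\in\mathcal P.
$$

**Lemma 5.1 (Stability of geodesic mixtures).** If $a,a'$ are nonnegative unit vectors and the union of their supports has $d$-diameter at most $\Delta$, then
$$
\mathcal W(\mu(a),\mu(a'))\le6\Delta\,|a-a'|.
$$

The constant depends on neither the number of arms nor their regularity.

**Theorem 5.2 (Generator).** For any distinct admissible codes $e_t\in\mathbb R^m$, there is a $C$-Lipschitz map $G:\mathbb R^m\to\mathcal P$ with $G(e_t)=P_t$ for all $t$.

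Algorithm 1 summarizes the construction.

> **Algorithm 1: Treatment compression and counterfactual generation**
>
> 1. At each dyadic scale, group treatments by the growth of their neighbourhoods.
> 2. For each group, solve the convex problem (4) and form the vectors of Lemma 3.4.
> 3. Concatenate the vectors as in (8) and reduce the dimension to obtain the codes.
> 4. Given a latent point $z$, compute the weights $a(z)$ in (11).
> 5. Draw two treatments independently with probabilities $a_t(z)^2$. Draw outcomes from their optimal coupling at the given covariate value. Return a uniform point on the segment between the two outcomes.

### 5.2 Interpolation and Geometric Fidelity

Treatments often come with features, such as the doses of several drugs. The next result interpolates in those given coordinates.

**Corollary 5.3 (Dose–response extension).** Let $\xi_t\in\mathbb R^{m_0}$ be distinct, let $L>0$, and suppose that $d(j,k)\le L|\xi_j-\xi_k|$. Then there is a map $G:\mathbb R^{m_0}\to\mathcal P$ with $G(\xi_t)=P_t$ and Lipschitz constant at most
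$$
CL\sqrt{\min\{m_0,\log K\}}.
$$

These guarantees concern outcome *distributions*. The next example, of a type studied by Li and Anantharam (2019), shows that they cannot hold for outcomes generated from shared noise.

**Example 5.4 (Shared noise can cost $\sqrt K$).** Let $P_t$ be uniform on $\pm\omega_t$, where $\omega_t=(\cos(\pi t/K),\sin(\pi t/K))$ and $0\le t<K$. Under any joint law, write $Y(t)=\sigma_t\omega_t$ with $\sigma_t=\pm1$, and set $Y(K)=Y(0)$. Since $\omega_K=-\omega_0$, we have $\sigma_K=-\sigma_0$. Hence some consecutive pair has different signs with probability at least $1/K$. For that pair,
$$
\frac{(\mathbb E|Y(t)-Y(t+1)|^2)^{1/2}}{W_2(P_t,P_{t+1})}\ge\frac{\cot(\pi/2K)}{\sqrt K}\ge\frac{\sqrt K}2.
$$
This applies in particular to codes given by transport maps from one reference distribution.

## 6. Conclusion

The Wasserstein geometry of $K$ treatments can always be encoded in $O(\log K)$ dimensions and decoded exactly, with total distortion $O(\sqrt{\log K})$. This order is optimal once outcomes have three coordinates. The result is geometric: it does not give rates for estimating the arms, select a balancing weight, or show that gradient training finds the representation. We also leave open the sharp distortion for two-dimensional outcomes and for $W_p$ with $p\ne2$.

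## Impact Statement

This work is theoretical. Distributions generated between observed treatments are interpolations, and reading them as effects of new interventions requires further assumptions.

## Appendix A. Related Work

**Causal Representation Learning.** Shalit et al. (2017) bound individualized effect error by factual error and an imbalance term. Kurisu et al. (2024) define causal effects for outcomes in geodesic spaces. Liang and Zhang (2026) combine Wasserstein effects, treatment embeddings and a generator. Definition (1) is our formalization of their geometric aim, with the treatment metric taken to be the distance between arms.

**Euclidean Embeddings.** The closest work is Andoni et al. (2018), which proves the lower bound in Theorem 3.1(ii). To our knowledge, the gap between that bound and Bourgain's had not been closed.

For metrics of negative type, Arora et al. (2008) obtain distortion $O(\sqrt{\log K}\log\log K)$, and Chang et al. (2024) obtain $O(\sqrt{\log K})$. The latter method uses a quasisymmetric embedding into Hilbert space. Andoni et al. show that Wasserstein space over $\mathbb R^3$ has no such embedding. Naor and Ren (2025) treat $L_p$ for $p>2$. Naor (2014) relates nonlinear spectral gaps to average-distortion embeddings by duality. Our duality argument is in that spirit, but controls every pair.

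**Ideas Used in the Encoder.** The proof of Lemma 3.2 rests on the curvature inequality of Sturm (1999), as used by Ohta (2009). Bounding differences between transition laws by entropy increments is a known technique for random walks (Erschler and Karlsson, 2010; Benjamini et al., 2015). Colouring nets to reuse coordinates goes back to Assouad (1983). Charging each scale to local volume growth is the principle of measured descent (Krauthgamer et al., 2005). The new step is Lemma 3.3, whose cost depends only on the number of labels. This is what allows these ideas to be combined without an additional logarithmic loss.

**Lipschitz Extension.** The proof of Theorem 5.2 follows the Whitney-type scheme used for Banach-valued maps by Lee and Naor (2005). Linear averaging is not Lipschitz in $W_2$, and Lemma 5.1 replaces it. That lemma is related in spirit to comparisons between $W_2$ and negative Sobolev norms (Peyre, 2018). Lavenant (2019) extends Wasserstein-valued Lipschitz maps from the boundary of a regular domain, for a compact ground space. Corollary 5.3 gives a bound that is uniform over finite configurations and outcome dimensions.

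## Appendix B. Theoretical Supplement

### B.1 Markov Type

A metric space has *Markov type 2 with constant $M$* if
$$
\mathbb E\,d(f(Z_0),f(Z_n))^2\le M^2n\,\mathbb E\,d(f(Z_0),f(Z_1))^2
$$
for every $n\ge1$, every stationary reversible discrete-time chain on a finite set, and every map $f$ from that set into the space. One may take $M=4\sqrt{p-1}$ for $L_p$, $2\le p<\infty$ (Naor et al., 2006). Alexandrov spaces of nonnegative curvature have a universal constant $M$ (Ohta, 2009).

### B.2 Results Used Without Proof

Besides the minimax theorem and the gluing of couplings along a common marginal, we use the following.

**(F1)** An $L$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has an $L$-Lipschitz extension to the whole space (Kirszbraun, 1934).

**(F2)** Any $K\ge2$ Euclidean points can be mapped into dimension at most $C\log K$ so that each distance is multiplied by a factor in $[1,2]$ (Johnson and Lindenstrauss, 1984).

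**(F3)** Optimal quadratic couplings can be selected measurably as functions of their marginals (Villani, 2009, Corollary 5.22).

**(F4)** For every finite metric space $(\mathcal T,d_0)$ and $\varepsilon>0$, the metric $\sqrt{d_0}$ embeds in 2-Wasserstein space over $\mathbb R^3$ with distortion at most $1+\varepsilon$ (Andoni et al., 2018).

**(F5)** There is $\gamma>0$ such that, for all large even $K$, some connected 3-regular graph on $K$ vertices satisfies
$$
\frac\gamma K\sum_{j<k}(f_j-f_k)^2\le\sum_{\{j,k\}\text{ an edge}}(f_j-f_k)^2\qquad\text{for all real }f
$$
(Friedman, 2008).

**(F6)** For all nonnegative weights $w$, there are nonnegative weights $w'$ with at most $CK$ nonzero entries and $Q_w\le Q_{w'}\le2Q_w$ (Batson et al., 2012).

**(F7)** Given finitely many probability vectors $w_u$ on a finite set, there are jointly distributed $J_u\sim w_u$ with $\mathbb P(J_u\ne J_v)\le\|w_u-w_v\|_1$ for all $u,v$ (Kleinberg and Tardos, 2002).

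We also use the elementary inequality
$$
\Big|\frac b{|b|}-\frac{b'}{|b'|}\Big|\le\frac{|b-b'|}{\eta}\qquad\text{if }|b|,|b'|\ge\eta>0. \tag{6}
$$
It holds because projection onto the ball of radius $\eta$ is a contraction.

## Appendix C. Proofs

### C.1 Proof of Lemma 3.2 (diffusion inequality)

**Step 1: A variance inequality.** Fix a treatment $u$ and a covariate value $x$. By gluing, construct $(Y_t)_{t\in\mathcal T}$ so that each $(Y_u,Y_t)$ is an optimal coupling of the corresponding arms at $x$. For any probability vector $p$,
$$
\sum_{j,k}p_jp_k|Y_j-Y_k|^2=2\sum_jp_j|Y_j-Y_u|^2-2\Big|\sum_jp_j(Y_j-Y_u)\Big|^2.
$$
Take expectations, use $\tau_{jk}(x)^2\le\mathbb E|Y_j-Y_k|^2$, and integrate over $x$. This gives
$$
\sum_{j,k}p_jp_k\,d(j,k)^2\le2\sum_jp_j\,d(u,j)^2. \tag{7}
$$

**Step 2: Halving time.** Put $V(s)=\mathbb E\,d(Z_0,Z_s)^2$. By reversibility and the Markov property, $Z_0$ and $Z_{2s}$ are independent and identically distributed given $Z_s$. Thus (7) gives $V(2s)\le2V(s)$, and
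$$
V(s)\le2^nV(2^{-n}s)\longrightarrow s\sum_{u,v}c(u,v)d(u,v)^2\qquad(n\to\infty).
$$
This is (3) with $M=1$. Euclidean sets are the special case of point masses.

**Step 3: General Markov type.** Let $\Lambda$ exceed every total jump rate. The continuous-time chain is a stationary reversible discrete-time chain, with off-diagonal transition probabilities $c(u,v)/(\Lambda\pi(u))$, run for an independent $\mathrm{Poisson}(\Lambda s)$ number of steps. One step has mean squared length $\Lambda^{-1}\sum_{u,v}c(u,v)d(u,v)^2$. Averaging the Markov type inequality over the number of steps gives (3). ∎

### C.2 Proof of Lemma 3.3 (smoothing a labelling)

Put $L^2=M^2(\log N)/r^2$ and $A_u=\{1,\dots,N\}\setminus\chi(B(u,r))$.

**Step 1: Duality.** We seek a point of a product of simplices at which all the functions
$$
|\sqrt{p_u}-\sqrt{p_v}|^2-L^2d(u,v)^2\quad(u\ne v),\qquad p_u(A_u)-\tfrac12
$$
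are nonpositive. These functions are continuous. They are convex because $(\alpha,\beta)\mapsto\sqrt{\alpha\beta}$ is concave.

Suppose there is no such point. By compactness and the minimax theorem, there are nonnegative multipliers $c(u,v)$ and $\pi(u)$ such that
$$
\Psi(p)=\sum_{u\ne v}c(u,v)\Big(|\sqrt{p_u}-\sqrt{p_v}|^2-L^2d(u,v)^2\Big)+\sum_u\pi(u)\Big(p_u(A_u)-\tfrac12\Big)
$$
has a strictly positive minimum. The functions are bounded, so we may perturb all multipliers to be strictly positive. We may also symmetrize $c$ and rescale all multipliers so that $\sum_u\pi(u)=1$. We will find $p$ with $\Psi(p)\le0$.

**Step 2: The chain stays local.** Run the chain associated with $c$ and $\pi$. Define
$$
\mathcal E=\sum_{u,v}c(u,v)d(u,v)^2,\qquad s_*=\frac{r^2}{2M^2\mathcal E},\qquad p_u^s(h)=\mathbb P(\chi(Z_s)=h\mid Z_0=u).
$$
For $s\le s_*$, Markov's inequality and (3) give
$$
\sum_u\pi(u)p_u^s(A_u)\le\mathbb P(d(Z_0,Z_s)>r)\le\frac{M^2s\mathcal E}{r^2}\le\frac12.
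$$
So the second sum in $\Psi(p^s)$ is nonpositive.

**Step 3: Entropy grows slowly at some time.** Discard labels outside the range of $\chi$. All remaining $p_u^s(h)$ are positive for $s>0$. Let
$$
H(s)=-\sum_u\pi(u)\sum_hp_u^s(h)\log p_u^s(h).
$$
This function is continuous on $[0,\infty)$ and differentiable on $(0,\infty)$, with $H(0)=0$ and $H\le\log N$. By the mean value theorem, $H'(s)\le(\log N)/s_*$ for some $s\in(0,s_*)$.

The backward equation is $\pi(u)\,\partial_sp_u^s=\sum_vc(u,v)(p_v^s-p_u^s)$. Using $\sum_h\partial_sp_u^s(h)=0$ and the symmetry of $c$, we obtain
$$
H'(s)=\frac12\sum_{u,v}c(u,v)\sum_h\big(p_u^s(h)-p_v^s(h)\big)\big(\log p_u^s(h)-\log p_v^s(h)\big).
$$
For $\alpha,\beta>0$, Cauchy–Schwarz applied to $\int_\beta^\alpha t^{-1/2}dt$ gives
$$
(\alpha-\beta)(\log\alpha-\log\beta)\ge4(\sqrt\alpha-\sqrt\beta)^2.
$$
At the chosen time, therefore,
$$
\sum_{u,v}c(u,v)\big|\sqrt{p_u^s}-\sqrt{p_v^s}\big|^2\le\frac{H'(s)}2\le\frac{\log N}{2s_*}=L^2\mathcal E.
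$$
The first sum in $\Psi(p^s)$ is also nonpositive, which is a contradiction. ∎

### C.3 Proof of Lemma 3.4 (local aggregation)

**Step 1: Colouring.** Join distinct points of $\mathcal N$ at distance at most $10r$. This graph has maximum degree at most $N-1$, so it has a proper colouring $\chi$ with $N$ colours. Extend $\chi$ to $\mathcal T$ by giving each point the colour of a nearest point of $\mathcal N$. Let $p_u$ be given by Lemma 3.3.

For $y\in\mathcal N$, define
$$
\theta_u(y)=\Big(1-\frac{2d(u,S)}r\Big)_+\min\Big\{1,\Big(5-\frac{d(u,y)}r\Big)_+\Big\},\qquad 
b_u(y)=\theta_u(y)\sqrt{p_u(\chi(y))}.
$$
Set the other coordinates to zero. Property (a) is immediate. Any two points in the support of $\theta_u$ are within $10r$ of each other, so their colours differ.

**Step 2: Mass.** Let $u\in S$ and $v\in B(u,r)$. By maximality, $d(u,\mathcal N)\le2r$, so $d(v,\mathcal N)\le3r$. The point $y\in\mathcal N$ from which $v$ takes its colour therefore has $d(u,y)\le4r$ and $\theta_u(y)=1$. Thus every colour in $\chi(B(u,r))$ appears at a coordinate where $\theta_u=1$. By (4), $|b_u|^2\ge1/2$.

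**Step 3: Lipschitz bound.** Write
$$
b_u(y)-b_v(y)=\theta_u(y)\big(\sqrt{p_u(\chi(y))}-\sqrt{p_v(\chi(y))}\big)+\big(\theta_u(y)-\theta_v(y)\big)\sqrt{p_v(\chi(y))}.
$$
Colours are distinct on the support of $\theta_u$, so the first vector has norm at most $|\sqrt{p_u}-\sqrt{p_v}|$. For the second, $|\theta_u(y)-\theta_v(y)|\le3d(u,v)/r$, and each colour appears at most twice in the union of the supports of $\theta_u$ and $\theta_v$. Its norm is therefore at most $3\sqrt2\,d(u,v)/r$. Together with (4), this proves (c). ∎

### C.4 Proof of Theorem 3.5 (encoder)

**Step 1: Grouping by local growth.** For $i\in\mathbb Z$ and $r=2^i$, put
$$
\rho_i(t)=\frac{\#B(t,21r)}{\#B(t,r)}.
$$
Partition $\mathcal T$ into
$$
S_{i,-1}=\{t:\rho_i(t)<2\},\qquad S_{i,\ell}=\{t:2^\ell\le\log_2\rho_i(t)<2^{\ell+1}\}\quad(\ell\ge0).
$$
In each nonempty $S_{i,\ell}$, choose a maximal set $\mathcal N$ with pairwise distances greater than $2r$.

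Fix $y\in\mathcal N$, and let $y_*$ minimize $\#B(\cdot,r)$ over $\mathcal N\cap B(y,10r)$. The balls of radius $r$ around the points of this set are disjoint and lie in $B(y_*,21r)$. Hence
$$
\#(\mathcal N\cap B(y,10r))\le\rho_i(y_*)<2^{2^{\ell+1}}.
$$
Apply Lemma 3.4 with $N=2^{2^{\ell+1}}-1$, which equals 1 when $\ell=-1$. It gives vectors $b_u^{i,\ell}$ with
$$
2^i|b_u^{i,\ell}-b_v^{i,\ell}|\le
\begin{cases}7M2^{\ell/2}d(u,v),&\ell\ge0,\\ 5\,d(u,v),&\ell=-1.\end{cases}
$$
For empty groups, set $b_u^{i,\ell}=0$. Define the orthogonal concatenation
$$
E_u=\bigoplus_{i\in\mathbb Z}\ \bigoplus_{\ell\ge0}2^i\,b_u^{i,\ell}. \tag{8}
$$
The groups with $\ell=-1$ are omitted here. Only finitely many blocks are nonzero, because $\rho_i\le K$ and $\rho_i\equiv1$ for large $|i|$.

**Step 2: Upper bound.** Suppose $\ell\ge0$ and $b_u^{i,\ell}\ne0$. By Lemma 3.4(a), some $t\in S_{i,\ell}$ has $d(u,t)<r/2$. Then $B(u,r/2)\subset B(t,r)$ and $B(t,21r)\subset B(u,32r)$. Consequently
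$$
2^\ell\le g_i(u):=\log_2\frac{\#B(u,2^{i+5})}{\#B(u,2^{i-1})}.
$$
For fixed $i$, the sum of $2^\ell$ over such $\ell$ is at most $2g_i(u)$. By telescoping, $\sum_ig_i(u)=6\log_2K$. A block contributes to $E_u-E_v$ only if it is nonzero at $u$ or at $v$. Therefore
$$
|E_u-E_v|^2\le49M^2d(u,v)^2\cdot24\log_2K. \tag{9}
$$

**Step 3: Lower bound.** Given $u\ne v$, choose $r=2^i$ with $10r\le d(u,v)<20r$. By symmetry, assume $\#B(u,r)\le\#B(v,r)$. These balls are disjoint and both lie in $B(u,21r)$, so $\rho_i(u)\ge2$. Hence $u\in S_{i,\ell}$ for some $\ell\ge0$.

By Lemma 3.4(a), the vectors $b_u^{i,\ell}$ and $b_v^{i,\ell}$ have disjoint supports. By Lemma 3.4(b),
$$
|E_u-E_v|\ge r/\sqrt2\ge d(u,v)/30. \tag{10}
$$

**Step 4: Admissibility.** Put $b_u^i=\sum_{\ell\ge-1}b_u^{i,\ell}\in\mathbb R^{\mathcal T}$. The summands are supported on the disjoint sets $S_{i,\ell}$, and $u$ belongs to one of these sets. Thus $|b_u^i|\ge1/\sqrt2$, and $b_u^i$ is supported on $B(u,5\cdot2^i)$. By (8) and (10),
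$$
2^i|b_u^i-b_v^i|\le|E_u-E_v|+5d(u,v)\le151|E_u-E_v|.
$$
Set $a_u^i=b_u^i/|b_u^i|$. By (6), $2^i|a_u^i-a_v^i|\le214|E_u-E_v|$.

By (F2) and rescaling, there are $e_u\in\mathbb R^m$, with $m\le C\log K$, such that
$$
214|E_u-E_v|\le|e_u-e_v|\le428|E_u-E_v|.
$$
These codes satisfy (5), and (9) gives the required upper bound. ∎

Corollary 3.6 follows from this theorem, Lemma 3.2 and the constants in Appendix B.1.

### C.5 Proof of Lemma 5.1 (geodesic mixtures)

Put $w_j=a_j^2$ and $w'_j=(a'_j)^2$. All indices below range over the union of the two supports.

**Step 1: Coupling the parameters.** Define
$$
\varepsilon_j=\frac{|w_j-w'_j|}{\max(w_j,w'_j)}.
$$
We couple the probability measures $w\otimes\mathrm{Leb}$ and $w'\otimes\mathrm{Leb}$ on pairs $(j,s)$ with $s\in[0,1]$.

Suppose $w_j\ge w'_j$. The first measure gives mass $w'_j$ to $\{j\}\times[\varepsilon_j,1]$. If $w'_j>0$, match this part with the second measure on $\{j\}\times[0,1]$ by the increasing affine map. This changes $s$ by at most $\varepsilon_j$. If $w'_j>w_j$, do the same with the roles reversed.

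For each $j$, we have matched mass $\min(w_j,w'_j)$. On one of the two sides, mass $|w_j-w'_j|$ remains, and it lies on $\{j\}\times[0,\varepsilon_j]$. The two remaining measures have equal total mass. Couple them arbitrarily.

**Step 2: Geodesics with a common endpoint.** Fix $k$ and $x$. Glue the chosen couplings to obtain $(Y_j)_j$ such that each $(Y_j,Y_k)$ has the chosen optimal coupling at $x$. Take this family independent of the parameters in Step 1, and put $Y(j,s)=Y_k+s(Y_j-Y_k)$. Then
$$
\mathbb E|Y(j,s)-Y(j,s')|^2=(s-s')^2\tau_{jk}(x)^2,
$$
$$
\mathbb E|Y(j,s)-Y(j',s')|^2\le2s^2\tau_{jk}(x)^2+2(s')^2\tau_{j'k}(x)^2.
$$
Step 1 thus yields a coupling of $\sum_jw_j\beta_{jk}(\cdot\mid x)$ and $\sum_jw'_j\beta_{jk}(\cdot\mid x)$. Use the first formula on the matched mass and the second on the remaining mass. The cost is at most
$$
\sum_j\tau_{jk}(x)^2\varepsilon_j^2\big(\min(w_j,w'_j)+2|w_j-w'_j|\big)
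\le2\sum_j\tau_{jk}(x)^2\frac{(w_j-w'_j)^2}{\max(w_j,w'_j)}.
$$
Since $(a_j+a'_j)^2\le4\max(w_j,w'_j)$, this is at most $8\sum_j\tau_{jk}(x)^2(a_j-a'_j)^2$. Integrating over $x$ gives
$$
\mathcal W\Big(\sum_jw_j\beta_{jk},\sum_jw'_j\beta_{jk}\Big)^2\le8\Delta^2|a-a'|^2.
$$

**Step 3: Changing both weights.** Let $\nu=\sum_{j,k}w'_jw_k\beta_{jk}$. The squared distance $\mathcal W^2$ is jointly convex under mixtures. Averaging Step 2 over $k$ with weights $w_k$ gives $\mathcal W(\mu(a),\nu)\le\sqrt8\,\Delta|a-a'|$. Averaging with weights $w'_k$ and using $\beta_{jk}=\beta_{kj}$ gives the same bound for $\mathcal W(\nu,\mu(a'))$. The result follows because $2\sqrt8<6$. ∎

### C.6 Proof of Theorem 5.2 (generator)

The proof does not require distinct treatments to have distinct arms.

**Step 1: Extending the ingredients.** By (5) and (F1), each map $e_u\mapsto a_u^i$ has a $2^{-i}$-Lipschitz extension $A^i:\mathbb R^m\to\mathbb R^{\mathcal T}$. After projecting onto the unit ball, we may assume $|A^i|\le1$. Define
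$$
\delta(z)=\min_u|z-e_u|,\qquad \varphi_y(z)=\min_u\big(d(u,y)+|z-e_u|\big).
$$
These functions are 1-Lipschitz. By (5) and the triangle inequality, $\varphi_y(e_u)=d(u,y)$.

Let $\lambda$ be the piecewise linear function that equals 1 on $[1/4,1/2]$ and 0 outside $(1/8,1)$, with linear pieces in between. It is 8-Lipschitz. Let $\zeta(s)=\min\{1,(7-s)_+\}$, and define
$$
F_y^i(z)=\lambda\big(2^{-i}\delta(z)\big)\,\zeta\big(2^{-i}\varphi_y(z)\big)\,A^i_y(z).
$$
The factor multiplying $A_y^i$ lies in $[0,1]$ and is $9\cdot2^{-i}$-Lipschitz. Hence $F^i:\mathbb R^m\to\mathbb R^{\mathcal T}$ is $10\cdot2^{-i}$-Lipschitz. Also, $F^i_y(z)\ne0$ implies
$$
\delta(z)<2^i<8\delta(z)\qquad\text{and}\qquad\varphi_y(z)<56\,\delta(z).
$$
Write $F=\bigoplus_iF^i$.

**Step 2: Defining the generator.** Suppose $\delta(z)>0$, and let $e_u$ be a nearest code. Choose $i$ with $2^{-i}\delta(z)\in[1/4,1/2]$. For $y$ in the support of $a_u^i$, we have $\varphi_y(z)\le5\cdot2^i+\delta(z)\le6\cdot2^i$. Thus $F^i(z)$ agrees with $A^i(z)$ on this support. Since $|A^i(z)-a_u^i|\le1/2$, it follows that $|F(z)|\ge1/2$.

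We may therefore define
$$
a_y(z)=\frac{\big(\sum_iF^i_y(z)^2\big)^{1/2}}{|F(z)|},\qquad G(z)=\mu(a(z)). \tag{11}
$$
At a code $e_u$, let $a(e_u)$ be the $u$-th coordinate vector, so that $G(e_u)=P_u$.

If $e_u$ is nearest to $z$, the support of $a(z)$ lies in $B(u,57\delta(z))$. Indeed, $d(u,y)=\varphi_y(e_u)\le\varphi_y(z)+\delta(z)$. Lemma 5.1 now gives
$$
\mathcal W(G(z),P_u)\le6\cdot114\,\delta(z)\cdot\sqrt2\le1000\,\delta(z). \tag{12}
$$

Fix $z\ne z'$ with $\delta:=\delta(z)\ge\delta(z')$. Let $e_u,e_{u'}$ be nearest codes to $z,z'$.

**Step 3: Nearby points.** Suppose $|z-z'|\le\delta/2$. Then $\delta(z')\ge\delta/2$, so only scales with $2^i>\delta/2$ contribute at either point. Therefore
$$
|F(z)-F(z')|^2\le100|z-z'|^2\sum_{i:\,2^i>\delta/2}4^{-i}\le\frac{24^2|z-z'|^2}{\delta^2}.
$$
Taking the Euclidean norm over $i$ separately for each $y$ is a norm-preserving contraction. By (6), $|a(z)-a(z')|\le48|z-z'|/\delta$.

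If $y$ lies in the support of $a(z')$, then
$$
d(u,y)\le\varphi_y(z')+|z'-e_u|\le56\delta+\tfrac32\delta.
$$
Both supports thus lie in $B(u,58\delta)$. By Lemma 5.1,
$$
\mathcal W(G(z),G(z'))\le6\cdot116\cdot48\,|z-z'|.
$$

**Step 4: Distant points.** Suppose $|z-z'|>\delta/2$. By (5),
$$
d(u,u')\le|e_u-e_{u'}|\le2\delta+|z-z'|\le5|z-z'|.
$$
Applying (12) at both points gives $\mathcal W(G(z),G(z'))\le4005|z-z'|$. ∎

### C.7 Proof of Theorem 3.1 (optimal compression)

**Part (i).** Merge identical arms. If only one remains, use a constant generator and equal codes. Otherwise, Lemma 3.2 and Theorem 3.5 give admissible codes in dimension at most $C\log K$, with $|e_j-e_k|\le C\sqrt{\log K}\,d(j,k)$. They are distinct by (5).

Theorem 5.2 gives a generator with a universal Lipschitz constant $C_0$. Replace $e_t$ by $C_0e_t$ and $G(z)$ by $G(z/C_0)$. The result satisfies (1).

**Part (ii).** This is the expander argument of Linial et al. (1995), as applied by Andoni et al. (2018). Distinct arms force $D\ge1$, and arms may be duplicated, so it suffices to treat large even $K$.

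Take a graph from (F5), with path metric $d_0$. By (F4) and rescaling, there are arms in $\mathbb R^3\subset\mathbb R^q$, independent of $x$, with $d_0\le d^2\le2d_0$. A graph ball of radius $s$ has at most $3\cdot2^s$ vertices. Hence
$$
\frac1K\sum_{j<k}d(j,k)^2\ge\frac{K\log K}C,\qquad\sum_{\{j,k\}\text{ an edge}}d(j,k)^2\le3K. \tag{13}
$$
Apply (F5) to each coordinate of codes satisfying (2), and sum. This gives $\gamma K(\log K)/C\le3KD^2$.

**Part (iii).** Start from the uniform law on $\{2,4,\dots,2K\}$. Obtain arm $t$ by moving its $t$-th atom one unit to the right. The monotone coupling shows that all pairwise distances equal $\eta=\sqrt{2/K}$. Under (2), the open balls of radius $\eta/2$ around the codes are disjoint and lie in one ball of radius $(D+1/2)\eta$. Comparing volumes gives $K\le(2D+1)^m$. ∎

### C.8 Proofs of Corollaries 4.1, 4.2 and 5.3

**Corollary 4.1.** Fix $\Phi$ and apply Theorem 3.1(i) to the laws $P_\Phi^{(t)}$. Applying $Q_w\le Q_{w'}$ to each coordinate of the codes gives
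$$
\mathcal R_w(\Phi)\le\sum_{j<k}w_{jk}|e_j-e_k|^2\le\sum_{j<k}w'_{jk}|e_j-e_k|^2\le C\log K\cdot\mathcal R_{w'}(\Phi).
$$
For sharpness, take $w_{jk}=\gamma/K$, let $w'$ be the adjacency matrix in (F5), and let the $P_\Phi^{(t)}$ be the laws in (13). For the last assertion, take $w'$ from (F6) and apply the comparison to $(w,w')$ and to $(w',2w)$. ∎

**Corollary 4.2.** Apply Lemma 3.4 with $S=\mathcal T$, $N=K$ and $r=\Delta/10$. Put $a_u=b_u/|b_u|$ and $w_u(y)=a_u(y)^2$. Draw $(J_u)$ by (F7), and group treatments with the same value of $J_u$. Since $d(u,J_u)<5r$, each group has diameter at most $\Delta$. By Cauchy–Schwarz and (6),
$$
\mathbb P(J_u\ne J_v)\le2|a_u-a_v|\le2\sqrt2\,(M\sqrt{\log K}+5)\,\frac{d(u,v)}r.
$$
This is the claimed bound. ∎

**Corollary 5.3.** For the bound involving $K$, take a representation from Theorem 3.1(i). The map $\xi_t\mapsto e_t$ is $CL\sqrt{\log K}$-Lipschitz. Extend it by (F1) and compose it with the generator.

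For the bound involving $m_0$, use the metric $d'(u,v)=L|\xi_u-\xi_v|$, which is 1-diffusive by Lemma 3.2. By comparing volumes, a Euclidean ball of radius $10r$ contains at most $11^{m_0}$ points with pairwise distances greater than $2r$. For each $r=2^i$, apply Lemma 3.4 to $d'$ with $S=\mathcal T$ and $N=11^{m_0}$, and normalize the vectors. This gives unit vectors with
$$
2^i|a_u^i-a_v^i|\le\sqrt2\big(\sqrt{m_0\log11}+5\big)d'(u,v)\le10\sqrt{m_0}\,d'(u,v).
$$
Since $d\le d'$, their supports lie in the $d$-balls $B(u,5\cdot2^i)$. The codes $e_t=10\sqrt{m_0}\,L\,\xi_t$ are therefore admissible for $d$. Apply Theorem 5.2 and rescale the argument of the generator. ∎
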